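# Decentralized Convolutional Rank Regression by Consensus ADMM: Minimax Error and a Linear Rate Set by the Commute Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhao and Yuan (2026) fit sparse convolutional rank regression over a network by generalized consensus ADMM. Their error bound contains a term that requires large local samples, and an optimization term with an unspecified contraction factor. We remove the first term and make the second explicit. On every connected graph, with as few as two observations per node, the iterates converge linearly to an estimator with the minimax error $\sqrt{s\log(ep/s)/N}$. No local loss has to be strongly convex. When the local losses are $\mu$-strongly convex and $L$-smooth, we determine the worst-case rate of the $\ell_1$-penalized algorithm on every graph. Under balanced tuning, its time scale is of order $L/\mu$ plus the largest commute time of a random walk on the graph. Finally, periodic restarts attain the minimax error with a square-root dependence on the inverse spectral gap.

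**Keywords:** Consensus ADMM; Convolutional rank regression; Effective resistance; Heavy-tailed noise; Linear convergence

## 1 Introduction

High-dimensional data are often held by many sites that cannot pool their records and can communicate only with a few neighbors. A guarantee for such a network should give the accuracy that each site eventually reaches and the number of exchanges needed to reach it. Both are hardest to establish when no site has enough data to fit the model alone.

Consensus ADMM is a standard method for this setting. It converges linearly for smooth, strongly convex objectives (Shi et al., 2014). Its linearized form with a nonsmooth penalty goes back to Chang et al. (2015), and with a common step size it is an instance of PG-EXTRA (Shi et al., 2015). With a penalty, the explicit rates known to us are sublinear, and the linear rates depend on unquantified error-bound constants (Latafat et al., 2019). For node-specific penalties, a dimension-free linear rate is impossible in general (Alghunaim et al., 2021). For a common penalty, explicit linear rates have been obtained by changing the algorithm (Alghunaim et al., 2019; Xu et al., 2021).

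Statistical guarantees with explicit iteration counts also concern other algorithms. For least squares, the method of Ji et al. (2023) needs a number of rounds roughly proportional to the dimension times the number of nodes. Maros et al. (2025) use gradient tracking, which requires a nearly complete mixing at each iteration. Yang et al. (2026) extend that approach to quantile regression. With $m$ nodes, $p$ predictors and sparsity $s$, their main theorem needs $n\gtrsim ms\log(pm)$ observations per node.

For heavy-tailed errors, Zhou et al. (2024) introduced convolutional rank regression (CRR), which smooths the Wilcoxon loss with a kernel. Zhang et al. (2026) distributed it using a central site with $n\gg s^2\log p$. The work closest to ours is Li et al. (2026), who run consensus ADMM on the local CRR losses. With $N=mn$, their Theorem 2 bounds the error of each node after $T$ iterations by

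$$
O_p\Big\{\sqrt{s\log N/N}+\max_l a_{N,l}\sqrt{s^2\log N/n}+\gamma^T\Big\},\tag{1}
$$

where $a_{N,l}$ is the error of a local initial estimator. For the usual value $a_{N,l}\asymp\sqrt{s\log N/n}$, the middle term dominates the first unless $n\gtrsim ms^2\log N$. The factor $\gamma$ comes from their Theorem 1, which relies on local strong convexity and gives no value for it. A local CRR loss is never strongly convex when $n\le p$.

This paper makes three contributions.

1. We give a dimension-free global linear rate for the $\ell_1$-penalized algorithm and a matching lower bound on every graph (Theorem 1). The network enters through its commute time, which can exceed the inverse spectral gap by a factor of order $m$.
2. For CRR we replace (1) by a bound of order $\sqrt{s\log(ep/s)/N}$ plus an explicit geometric term (Theorem 2). It holds for all $n\ge2$ once $N\gtrsim s\log(ep/s)$. It needs no initial estimator, and every local covariance matrix may be singular.
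3. We show that restarting from local time averages gives a square-root dependence on the network, at no extra communication (Theorem 3).

The main new tool is a bound on the distance to the set of dual solutions in terms of effective resistance. A second lemma transfers the restricted curvature of the network-wide loss to local iterates that are dense and disagree with each other.

Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 concludes. The paper is theoretical, and all proofs are in the Appendix.

## 2 Decentralized convolutional rank regression

### 2.1 Notation and definitions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|B\|_M^2=\operatorname{tr}(B^\top MB)$. The Euclidean norm of the $s$ largest entries of $v$ in absolute value is $\|v\|_{(s)}$. The Bregman divergence of $f$ is $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Soft thresholding, $\mathcal M_a(x)=\operatorname{sign}(x)(|x|-a)_+$, acts entrywise.

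### 2.2 Convolutional rank regression

The data follow $y_i=x_i^\top\beta^*+\epsilon_i$ for $i=1,\dots,N$. The support $\mathcal S$ of $\beta^*\in\mathbb R^p$ has at most $s$ elements, where $1\le s\le p$. For a kernel $K$ and a bandwidth $h>0$, the CRR loss is

$$
\ell_h(u)=\int|u-hv|K(v)\,dv .
$$

It is convex, with $|\ell_h'|\le1$ and $\ell_h''(u)=2K(u/h)/h$ almost everywhere.

### 2.3 Distributed data and decentralized network

Node $l\in\{1,\dots,m\}$ holds the $n$ observations indexed by $\mathcal I_l$. Its loss is

$$
f^{(l)}(\beta)=\frac1{n(n-1)}\sum_{i\ne j\in\mathcal I_l}\ell_h\big(y_i-y_j-(x_i-x_j)^\top\beta\big).
$$

With $f=m^{-1}\sum_lf^{(l)}$ and $\lambda>0$, the target of the computation is

$$
\hat\beta\in\arg\min_\beta\{f(\beta)+\lambda\|\beta\|_1\}.\tag{2}
$$

The nodes form an undirected graph with neighborhoods $\mathcal N(l)$, maximum degree $d$ and Laplacian $\Lambda$. Let $\nu$ be the smallest positive eigenvalue of $\Lambda$, and let $\Lambda^+$ be its pseudoinverse. With $e_l$ the standard basis vectors, the largest effective resistance is $R=\max_{l,k}\|e_l-e_k\|^2_{\Lambda^+}$. Define

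$$
t_{\rm rel}=d/\nu,\qquad t_{\rm com}=mdR .
$$

These are the inverse spectral gap and the largest commute time of the random walk with transition matrix $I-\Lambda/d$ (Chandra et al., 1996). They satisfy $1/2\le t_{\rm rel}\le t_{\rm com}\le2mt_{\rm rel}$. Their orders on some standard graphs are as follows.

| Graph | $t_{\rm rel}$ | $t_{\rm com}$ |
|---|---|---|
| Complete graph or regular expander | $1$ | $m$ |
| Square grid | $m$ | $m\log m$ |
| Path | $m^2$ | $m^2$ |

### 2.4 Generalized consensus ADMM optimization

Let $L$ be a common Lipschitz constant of the gradients $\nabla f^{(l)}$. Choose $\tau>0$ and put $q=2L+4\tau d$.

**Algorithm 1.** Start from $\beta_0^{(l)}=\mathbf p_0^{(l)}=0$. For $t=0,1,\dots$, node $l$ computes

$$
\begin{aligned}
\beta_{t+1}^{(l)}&=\mathcal M_{\lambda/q}\Big\{\beta_t^{(l)}-\frac1q\Big(\nabla f^{(l)}(\beta_t^{(l)})+\mathbf p_t^{(l)}+\tau\sum_{k\in\mathcal N(l)}(\beta_t^{(l)}-\beta_t^{(k)})\Big)\Big\},\\
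\mathbf p_{t+1}^{(l)}&=\mathbf p_t^{(l)}+\tau\sum_{k\in\mathcal N(l)}(\beta_{t+1}^{(l)}-\beta_{t+1}^{(k)}).
\end{aligned}
$$

Each iteration takes one gradient evaluation and one exchange with the neighbors. This is the recursion given by displays (8) and (9) of Li et al. (2026), with the last term of their (9) summed over neighbors and $\rho_l=q-2\tau|\mathcal N(l)|$. Their closed form (10) has $\tau/2$ in place of $\tau$ in the primal step. We use the normalization of Chang et al. (2015).

**Algorithm 2.** Run Algorithm 1 in epochs of $J$ iterations. At the end of an epoch, each node replaces its two variables by their averages over the $J$ iterates of that epoch.

A node can compute its neighbors' primal averages from messages it has already received, so a restart needs no communication. Restarting from averages is borrowed from the work of Applegate et al. (2023) on linear programming.

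For the CRR loss we take $L=2K_{\max}\kappa/h$, where $K_{\max}=\sup K$ and $\kappa\ge1$ is any number such that

$$
\frac1{n(n-1)}\sum_{i\ne j\in\mathcal I_l}(x_i-x_j)(x_i-x_j)^\top\preceq\kappa I\quad\text{for all }l.\tag{3}
$$

The same matrices determine the step sizes of Li et al. For sub-Gaussian covariates, the usual bound on sample covariance matrices allows $\kappa\asymp1+(p+\log m)/n$ with high probability.

## 3 Theoretical properties

**Assumption 1.** The graph is connected and $m\ge2$.

**Assumption 2.** The kernel is a bounded symmetric density with a finite first absolute moment. For some $\delta_0>0$, it satisfies $K\ge K_{\min}>0$ on $[-\delta_0,\delta_0]$.

**Assumption 3.** We have $n\ge2$. The observations are independent, they are identically distributed within each node, and $x_i$ is independent of $\epsilon_i$. For $i\ne j\in\mathcal I_l$, put $\Sigma_l=\operatorname{Cov}(x_i)$ and $\pi_l=\Pr(|\epsilon_i-\epsilon_j|\le\delta_0h/4)$. There is $d_0\ge1$ such that

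$$
\mathbb E e^{\langle v,x_i-\mathbb Ex_i\rangle}\le e^{d_0\|v\|^2/2}\ \text{ for all }i,v,\qquad \frac1m\sum_l\pi_l\Sigma_l\succeq d_0^{-1}I .
$$

**Remark 1.** The errors need no density, moments or symmetry, and all laws may vary between nodes. We regard $h$ as fixed, since smoothing does not bias CRR (Zhou et al., 2024). Our design is sub-Gaussian, as in Yang et al. (2026) and Zhang et al. (2026), whereas Li et al. assume bounded entries. Randomness is used only in Lemma 3, so the conclusions hold for any fixed design on the event described there. We do not use the lower bound on $\ell_h''$ in Assumption 4 of Li et al. Such a bound cannot hold on the whole line, because $K$ is integrable.

We first treat the optimization problem. Let $B_t,P_t\in\mathbb R^{m\times p}$ have rows $\beta_t^{(l)}$ and $\mathbf p_t^{(l)}$. Put

$$
F(B)=\sum_lf^{(l)}(\beta^{(l)}),\qquad \hat B=\mathbf 1\hat\beta^\top,\qquad \hat v=-\nabla f(\hat\beta),\qquad Q=qI-\tau\Lambda .
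$$

Since $\Lambda\preceq2dI$, we have $\max(2L,q/2)I\preceq Q\preceq qI$.

Let $\mathcal V$ be the set of matrices whose rows are subgradients of $\lambda\|\cdot\|_1$ at $\hat\beta$ and average to $\hat v$. It is compact and contains $\mathbf 1\hat v^\top$. Each $V\in\mathcal V$ gives a dual solution $P^V=-\nabla F(\hat B)-V$. We measure progress by

$$
\Phi(B,P)=\|B-\hat B\|_Q^2+\min_{V\in\mathcal V}\tau^{-1}\|P-P^V\|^2_{\Lambda^+},\qquad\Phi_t=\Phi(B_t,P_t).
$$

**Theorem 1 (Linear convergence).** *Fix a graph satisfying Assumption 1, numbers $0<\mu\le L$, and $\lambda,\tau>0$. Run Algorithm 1 with arbitrary $\mu$-strongly convex, $L$-smooth functions $f^{(l)}$.*

*(a) In every dimension and for all $T\ge0$,*

$$
\Phi_T\le\Big(1-\frac1{1+A}\Big)^T\Phi_0,\qquad A=\frac q\mu+\frac{4q\,t_{\rm com}}{\tau d}.
$$

*(b) There are quadratic functions in this class, with $p=1$, and numbers $c_*>0$ and $\varepsilon\in(0,1)$, such that*

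$$
\|B_T-\hat B\|\ge c_*(1-\varepsilon)^T\ \text{ for all }T\ge1,\qquad \frac1\varepsilon\ge\frac1{17}\Big(\frac q\mu+\frac{L\,t_{\rm com}}{\tau d}\Big).
$$

The two time scales agree up to absolute constants whenever $\tau\le L/d$. For the balanced choice $\tau=L/d$, we get $A=6L/\mu+24t_{\rm com}$. No sparsity or strict complementarity is required.

For every $\tau$, part (b) gives a time scale of at least a constant times $\sqrt{t_{\rm com}L/\mu}$. Hence no rate that depends only on $L/\mu$ and the spectral gap can hold for Algorithm 1, even on complete graphs.

We now return to CRR. For $\alpha\in(0,1)$, set

$$
\Delta=s\log(ep/s)+\log(3/\alpha),\qquad\lambda=C_0\sqrt{\Delta/(sN)},
$$

and let $b$ be any number with $b\ge1+\|\beta^*\|/h$. Here $C_0$ is a sufficiently large constant depending on $d_0$ and $K$. The positive constants $c,C,C_1,C_2$ below depend only on $C_0$, $d_0$ and $K$.

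**Theorem 2 (Estimation error).** *Let Assumptions 1–3 hold and $N\ge C_1\Delta$. With probability at least $1-\alpha$, the minimizer in (2) is unique, and Algorithm 1 with $\tau=L/d$ satisfies the following for all $T\ge0$.*

*(a) With $\gamma=\exp[-c/\{\kappa(b+t_{\rm rel})+t_{\rm com}\}]$,*

$$
\max_l\|\beta_T^{(l)}-\beta^*\|\le Ch\sqrt{\frac\Delta N}+Ch\sqrt m\,(b+\sqrt{t_{\rm rel}})\,\gamma^T.\tag{4}
$$

*The first term bounds $\|\hat\beta-\beta^*\|$, and the second bounds $\max_l\|\beta_T^{(l)}-\hat\beta\|$.*

*(b) With $\gamma_1=\exp[-c/\{\kappa(b+t_{\rm rel})\}]$,*

$$
\Big(\frac1m\sum_l\|\beta_T^{(l)}-\beta^*\|^2\Big)^{1/2}\le Ch\Big(1+\frac{\sqrt{t_{\rm rel}}}\kappa\Big)\sqrt{\frac\Delta N}+Ch(b+\sqrt{t_{\rm rel}})\,\gamma_1^T .
$$

For fixed $\alpha$, the first term of (4) has the minimax order for pooled Gaussian data (Raskutti et al., 2011; Bellec et al., 2018). The middle term of (1) is absent. The requirements $n\ge N^\omega$ and $s=O(\sqrt{N/\log N})$ of Li et al. are replaced by $n\ge2$ and $N\gtrsim s\log(ep/s)$.

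Part (b) shows that when $t_{\rm rel}\lesssim\kappa^2$, the commute time does not delay minimax accuracy in the network average. On an expander with bounded $b$, this accuracy takes $O(\kappa\log N)$ iterations.

**Remark 2.** A count of order $\kappa\|\beta^*\|/h$ cannot be avoided with these step sizes. On the event of Theorem 2, the error in part (b) is at least $\|\beta^*\|/2$ for all $T\le c\kappa\|\beta^*\|/h$.

**Remark 3.** Let $\eta$ be the right side of (4). On the same event, the set $\{j:|\beta^{(l)}_{T,j}|>\eta\}$ is contained in $\mathcal S$ at every node. It equals $\mathcal S$ if $\min_{j\in\mathcal S}|\beta_j^*|>2\eta$. This needs no irrepresentable condition, but the signal requirement has a factor $\sqrt s$ that the leading term in Theorem 3 of Li et al. does not have.

**Theorem 3 (Restarts).** *Choose $t_*\in\{t_{\rm com},t_{\rm rel}\}$ and put $A_*=\kappa+\sqrt{\kappa t_*}$. Run Algorithm 2 with $\tau=2K_{\max}A_*/(hd)$ and $J\ge C_2bA_*$. On the event of Theorem 2, the estimates $\bar\beta_k^{(l)}$ after $k\ge1$ epochs satisfy the following.*

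*(a) If $t_*=t_{\rm com}$, then $\max_l\|\bar\beta_k^{(l)}-\hat\beta\|\le Chb\sqrt m\,2^{-k/2}$.*

*(b) If $t_*=t_{\rm rel}$, then*

$$
\Big(\frac1m\sum_l\|\bar\beta_k^{(l)}-\beta^*\|^2\Big)^{1/2}\le Ch\sqrt{\frac\Delta N}+Chb\,2^{-k/2}.
$$

For bounded $b$, the minimax error is therefore reached on every connected graph in

$$
O\big\{(\kappa+\sqrt{\kappa t_{\rm rel}})\log N\big\}
$$

rounds. If $\kappa$ is also bounded, this count is optimal up to the logarithm on paths and square grids. On those graphs, a node needs order $\sqrt{t_{\rm rel}}$ rounds to hear from a fixed fraction of the network.

For comparison, the quantile regression bound of Yang et al. (2026) is $O\{t_{\rm rel}\log(sm)\log N\}$ rounds. Ours is smaller when $\kappa\lesssim t_{\rm rel}$. Gradient tracking with repeated mixing has no factor $p/n$, so its counts remain better when $p/n$ is very large.

## 4 Conclusion

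Generalized consensus ADMM attains the minimax rate for sparse CRR with two observations per node, and it converges at an explicit linear rate. For strongly convex local losses and balanced tuning, the commute time describes the worst-case effect of the network up to constants. We have not shown that the product $\kappa t_{\rm rel}$ in Theorem 2 is necessary. The exact rate without restarts for $\tau\gg L/d$, and the case of a vanishing bandwidth, are also left open.

## Appendix

### A.1 Two deterministic lemmas

In this subsection the $f^{(l)}$ are arbitrary convex $L$-smooth functions. Algorithm 1 is equivalent to

$$
Q(B_{t+1}-B_t)+\nabla F(B_t)+P_{t+1}+V_{t+1}=0,\qquad P_{t+1}=P_t+\tau\Lambda B_{t+1},\tag{5}
$$

where row $l$ of $V_{t+1}$ is a subgradient of $\lambda\|\cdot\|_1$ at $\beta^{(l)}_{t+1}$. The columns of $P_t$ and of $P^V$ sum to zero, and restarts preserve this.

Write $G_t=\nabla F(B_t)-\nabla F(\hat B)$. For $V\in\mathcal V$, define

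$$
\Gamma_V(B)=D_F(B,\hat B)+\sum_{l,j}(\lambda|B_{lj}|-V_{lj}B_{lj}).
$$

This function is convex, and each of its terms is nonnegative. The first lemma is a form of the standard descent inequality for primal-dual splitting (Condat, 2013; Chang et al., 2015).

**Lemma 1.** *For $V\in\mathcal V$, let $\Phi_t^V=\|B_t-\hat B\|_Q^2+\tau^{-1}\|P_t-P^V\|_{\Lambda^+}^2$. Then*

$$
\Phi_t^V-\Phi_{t+1}^V\ge\mathcal D_t:=\tfrac12\|B_{t+1}-B_t\|_Q^2+\tau\|B_{t+1}\|_\Lambda^2+L^{-1}\|G_t\|^2+2\Gamma_V(B_{t+1}).
$$

*Proof.* By (5),

$$
Q(B_{t+1}-B_t)+(P_{t+1}-P^V)+G_t+(V_{t+1}-V)=0 .
$$

Take the inner product with $2(B_{t+1}-\hat B)$. Zero column sums give

$$
\langle P_{t+1}-P^V,B_{t+1}-\hat B\rangle=\tau^{-1}\langle P_{t+1}-P^V,\Lambda^+(P_{t+1}-P_t)\rangle .
$$

The first two terms therefore contribute

$$
\Phi^V_{t+1}-\Phi^V_t+\|B_{t+1}-B_t\|_Q^2+\tau\|B_{t+1}\|^2_\Lambda .
$$

The third contributes $2D_F(B_{t+1},\hat B)+2D_F(\hat B,B_t)-2D_F(B_{t+1},B_t)$. Convexity and smoothness give $2D_F(\hat B,B_t)\ge\|G_t\|^2/L$. Since $Q\succeq2LI$, we also have $2D_F(B_{t+1},B_t)\le\frac12\|B_{t+1}-B_t\|_Q^2$.

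The fourth contributes at least $2\sum_{l,j}(\lambda|B_{t+1,lj}|-V_{lj}B_{t+1,lj})$. This holds because $\langle V_{t+1},B_{t+1}\rangle=\lambda\sum_{l,j}|B_{t+1,lj}|$ and $\langle V_{t+1},\hat B\rangle\le\langle V,\hat B\rangle$. Adding the contributions proves the lemma. ∎

The second lemma is the key step. Let $H=\{j:|\hat v_j|>\lambda/2\}$. This set contains the support of $\hat\beta$.

**Lemma 2.** *Suppose that $P$ has zero column sums and $P+\nabla F(\hat B)+E+U=0$, where $|U_{lj}|\le\lambda$ for all $l,j$. Then some $V\in\mathcal V$ satisfies both*

$$
\|P-P^V\|^2_{\Lambda^+}\le mR\|E\|^2\tag{6}
$$

*and*

$$
\|P-P^V\|^2_{\Lambda^+}\le\nu^{-1}\big(25\|E\|^2+8m\lambda^2|H|\big).\tag{7}
$$

*Proof.* Fix $j$. Let $e$ and $u$ be the $j$th columns of $E$ and $U$, with means $\bar e$ and $\bar u$. Summing the rows of the identity gives $\hat v_j=\bar u+\bar e$.

We construct the $j$th column $v$ of $V$. If $\bar e=0$, take $v=u$. If $\bar e>0$, take

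$$
v=u+\theta(\lambda\mathbf 1-u),\qquad\theta=\frac{\bar e}{\lambda-\bar u}\in(0,1].
$$

If $\bar e<0$, move toward $-\lambda\mathbf 1$ in the same way. In each case $v\in[-\lambda,\lambda]^m$ has mean $\hat v_j$. If $\hat\beta_j\ne0$, this mean is $\lambda\operatorname{sign}(\hat\beta_j)$, so every entry of $v$ has that value. Hence $V\in\mathcal V$.

All entries moved in one direction, so $\|v-u\|_1=m|\bar e|\le\|e\|_1$. The $j$th column of $P-P^V$ is $w=v-u-e$. It sums to zero, and $\|w\|_1\le2\|e\|_1$. A vector with zero sum equals $\|w\|_1/2$ times a convex combination of differences of standard basis vectors. Therefore

$$
\|w\|^2_{\Lambda^+}\le R\|w\|_1^2/4\le mR\|e\|^2 .
$$

Summing over $j$ proves (6).

If $j\notin H$, then $\theta\le2|\bar e|/\lambda$. Each entry then moves by at most $4|\bar e|$, so $\|w\|\le5\|e\|$. If $j\in H$, each entry moves by at most $2\lambda$, so $\|w\|^2\le2\|e\|^2+8m\lambda^2$. Since $\Lambda^+\preceq\nu^{-1}I$, (7) follows. ∎

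We use the lemmas as follows. Take $V$ in Lemma 1 to attain the minimum in $\Phi_t$. By (5), Lemma 2 applies to $P_{t+1}$ with $E=E_t:=Q(B_{t+1}-B_t)+G_t$. Then

$$
\mathcal D_t\le\Phi_t-\Phi_{t+1},\qquad\|E_t\|^2\le2q\|B_{t+1}-B_t\|_Q^2+2\|G_t\|^2\le4q\mathcal D_t.\tag{8}
$$

### A.2 Proof of Theorem 1

(a) Strong convexity gives $\mu\|B_{t+1}-\hat B\|^2\le2\Gamma_V(B_{t+1})\le\mathcal D_t$. With (6) and (8),

$$
\Phi_{t+1}\le\Big(\frac q\mu+\frac{4qmR}\tau\Big)\mathcal D_t\le A(\Phi_t-\Phi_{t+1}).
$$

Rearranging and iterating proves the claim.

(b) We use two examples.

*First example.* Let $f^{(l)}(x)=\mu x^2/2-(\lambda+\mu)x$ at every node. Then $\hat\beta=1$ and $\beta_t^{(l)}=1-(1-\mu/q)^t$, so $1/\varepsilon=q/\mu$.

*Second example.* Choose nodes $k,k'$ at effective resistance $R$. The potential $\varphi$ with $\varphi_k=0$ and $\varphi_{k'}=1$, harmonic elsewhere, has $\|\varphi\|_\Lambda^2=1/R$. One of $\varphi$ and $\mathbf 1-\varphi$ has squared norm at least $m/4$. After exchanging $k$ and $k'$ if necessary,

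$$
0<\nu_0:=\min_{u\ne0,\ u_k=0}\frac{\|u\|^2_\Lambda}{\|u\|^2}\le\min\Big\{d,\frac{4d}{t_{\rm com}}\Big\}.
$$

Taking absolute values does not increase the quotient, so there is a nonnegative minimizer $u$. It satisfies $(\Lambda u)_l=\nu_0u_l$ for $l\ne k$.

If $4q\tau\nu_0>L^2$, then $Lt_{\rm com}/(\tau d)\le4L/(\tau\nu_0)<16q/\mu$, and the first example proves (b). Assume from now on that $4q\tau\nu_0\le L^2$, and set

$$
f^{(l)}(x)=\tfrac L2x^2-(\lambda+u_l)x\quad(l\ne k),\qquad f^{(k)}(x)=\tfrac L2x^2-(\lambda-\|u\|_1)x .
$$

Then $f(x)=Lx^2/2-\lambda x$ and $\hat\beta=0$.

We show that $B_t=a_tu$ with $a_t\ge0$ when $u$ is scaled to be small. Since (5) determines the iterates uniquely, it suffices to verify (5). With subgradient $\lambda$ at all nodes $l\ne k$, those rows hold if $a_0=0$ and

$$
(q-\tau\nu_0)(a_{t+1}-a_t)+La_t+\tau\nu_0\sum_{i\le t+1}a_i=1 .
$$

Thus $a_1=1/q$. Taking differences gives a second-order recursion. Its characteristic roots are $z=1-\varepsilon$, where

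$$
q\varepsilon^2-(L+2\tau\nu_0)\varepsilon+\tau\nu_0=0 .
$$

This polynomial is positive at $0$ and at $1$. It is negative at $2\tau\nu_0/L$, which is at most $L/(2q)$. Its roots therefore satisfy $0<\varepsilon_1<2\tau\nu_0/L<\varepsilon_2<1$. With $z_i=1-\varepsilon_i$,

$$
a_t=\frac{z_1^t-z_2^t}{q(z_1-z_2)}\ge\frac{z_1^{t-1}}q\qquad(t\ge1).
$$

It remains to check row $k$. By summing all rows of (5), we see that it holds with subgradient $\lambda-\|u\|_1g_t$, where

$$
g_t=q(a_{t+1}-a_t)+La_t=\frac{(L-q\varepsilon_1)z_1^t-(L-q\varepsilon_2)z_2^t}{q(z_1-z_2)} .
$$

This sequence is bounded and does not depend on the scale of $u$. It is nonnegative because $L-q\varepsilon_1\ge\max(0,L-q\varepsilon_2)$ and $z_1>z_2>0$. For small $u$, the required subgradient thus lies in $[-\lambda,\lambda]$ for all $t$, which is valid at $\beta^{(k)}_{t+1}=0$.

In this example $1/\varepsilon_1\ge Lt_{\rm com}/(8\tau d)$. The slower of the two examples proves (b). ∎

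### A.3 Three lemmas for the CRR loss

Divide the responses and coefficients by $h$, and multiply $L,\tau,q$ by $h$. This reduces all remaining claims to $h=1$, and we write $\ell=\ell_1$. We choose $C_1$ after $C_0$, so $\lambda\sqrt s=C_0\sqrt{\Delta/N}$ can be made as small as needed.

For a pair $i\ne j$ in one node, write $z=x_i-x_j$ and $\xi=\epsilon_i-\epsilon_j$. Let $\mathbb P_N$ denote the average over all such pairs, and put $\phi(r)=\min(r^2,r)$.

We use two elementary inequalities. Separating the $s$ largest entries of $g$ gives

$$
|\langle g,v\rangle|\le\|g\|_{(s)}\big(\|v\|+\|v\|_1/\sqrt s\big).\tag{9}
$$

Integrating $\ell''=2K$ gives

$$
D_\ell(u+w,u)\ge K_{\min}|w|\min(|w|,\delta_0/2)\ge c\,\phi(|w|)\quad\text{if }|u|\le\delta_0/2.\tag{10}
$$

**Lemma 3.** *There are $c_1,c_2>0$, depending only on $d_0$, such that the following hold with probability at least $1-\alpha$.*

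- *(i) $\|\nabla f(\beta^*)\|_{(s)}\le\lambda\sqrt s/8$.*
- *(ii) $\{\mathbb P_N(z^\top v)^2\}^{1/2}\le C(\|v\|+\lambda\|v\|_1)$ for all $v$.*
- *(iii) $\mathbb P_N\mathbb 1\{|\xi|\le\delta_0/4,\ |z^\top v|\ge c_2\|v\|\}\ge3c_1$ whenever $\lambda\|v\|_1\le\|v\|$.*

*Proof.* We use the representation of Hoeffding (1963). By permuting observations within nodes, $\mathbb P_N$ is an average of sample means, each over $M=m\lfloor n/2\rfloor\ge N/3$ independent pairs. By Jensen's inequality, bounds on moment generating functions and expected suprema for these means also hold for $\mathbb P_N$.

For $s\le k\le p$, take a $1/2$-net of the unit sphere of each $k$-dimensional coordinate subspace. The union has at most $(5ep/k)^k\le e^{3k\log(ep/s)}$ points. The supremum of a seminorm over $k$-sparse unit vectors is at most twice its maximum over this union.

(i) For a unit vector $v$, the variable $\ell'(\xi)z^\top v$ is centered and sub-Gaussian with variance proxy $2d_0$. A union bound with $k=s$ gives $\|\nabla f(\beta^*)\|_{(s)}\le C'\sqrt{\Delta/N}$ with probability at least $1-e^{-\Delta}$. Here and in the rest of this proof, $C'$ depends only on $d_0$. Take $C_0\ge8C'$.

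(ii) Take $k=\min(p,\lceil\lambda^{-2}\rceil)\ge s$. The net has at most $e^{6N/C_0^2}\le e^N$ points. For each of them, the Chernoff bound gives $\Pr\{\mathbb P_N(z^\top v)^2>C'\}\le e^{-2N}$. So with probability at least $1-e^{-N}$, the seminorm in (ii) is at most $C\|v\|$ on $k$-sparse vectors.

If $k=p$, this proves (ii). Otherwise, split a general $v$ into blocks of $k$ entries in decreasing order of magnitude. The norms of the blocks sum to at most $\|v\|+\|v\|_1/\sqrt k$, and $1/\sqrt k\le\lambda$.

(iii) We use the small-ball method of Mendelson (2015). Fix a unit vector $v$ and take a pair from a uniformly chosen node. The variable $Y=\mathbb 1\{|\xi|\le\delta_0/4\}(z^\top v)^2$ has $\mathbb EY\ge2/d_0$ and $\mathbb EY^2\le C'$. The Paley–Zygmund inequality gives $\Pr(Y\ge1/d_0)\ge4c_1$.

Put $c_2=1/(2\sqrt{d_0})$ and

$$
\psi_v=\mathbb 1\{|\xi|\le\delta_0/4\}\min\{1,(|z^\top v|/c_2-1)_+\}.
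$$

Then $\mathbb E\mathbb P_N\psi_v\ge4c_1$, and $\psi_v$ is at most the indicator in (iii).

Let $Z$ be the supremum of $\mathbb E\mathbb P_N\psi_v-\mathbb P_N\psi_v$ over unit vectors with $\lambda\|v\|_1\le1$. Let $\zeta$ be the mean of the $M$ independent vectors $z$, each multiplied by an independent random sign. The net bound gives $\mathbb E\|\zeta\|_{(s)}\le C'\sqrt{\Delta/N}$. Symmetrization, contraction and (9) then yield

$$
\mathbb EZ\le C'\,\mathbb E\|\zeta\|_{(s)}\Big(1+\frac1{\lambda\sqrt s}\Big)\le C'\Big(\sqrt{\frac\Delta N}+\frac1{C_0}\Big).
$$

Changing one observation changes $Z$ by at most $2/N$. By the bounded differences inequality, $Z\le\mathbb EZ+\sqrt{2\Delta/N}$ with probability at least $1-e^{-\Delta}$. For large $C_0$ and $C_1$, this bound is at most $c_1$.

Each of the three failure probabilities is at most $\alpha/3$. ∎

The rest of the Appendix takes place on this event. The next lemma follows the usual Lasso arguments (Bickel et al., 2009), with the penalty level of Bellec et al. (2018).

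**Lemma 4.** *Every minimizer $\hat\beta$ satisfies*

$$
\|\hat\beta-\beta^*\|\le C\lambda\sqrt s,\qquad\mathbb P_N\{z^\top(\hat\beta-\beta^*)\}^2\le C\lambda^2s,\qquad|H|\le Cs .
$$

*Proof.* Put $\delta=\hat\beta-\beta^*$. We have $\|\hat\beta\|_1-\|\beta^*\|_1\ge\|\delta\|_1-2\sqrt s\|\delta\|$. Optimality, (9) and Lemma 3(i) give

$$
D_f(\hat\beta,\beta^*)+\tfrac78\lambda\|\delta\|_1\le\tfrac{17}8\lambda\sqrt s\,\|\delta\| .
$$

Since $\lambda\sqrt s$ is small, $\lambda\|\delta\|_1\le\|\delta\|$. Lemma 3(iii) and (10) then give $D_f(\hat\beta,\beta^*)\ge c\phi(\|\delta\|)$. Hence $\min(\|\delta\|,1)\le C\lambda\sqrt s<1$, which is the first claim. The second follows from Lemma 3(ii).

Let $k=|H|$, and let $v$ be a unit vector supported on $H$. Then

$$
|\langle\nabla f(\beta^*),v\rangle|\le\frac{\lambda(\sqrt s+\sqrt k)}8,\qquad
|\langle\nabla f(\hat\beta)-\nabla f(\beta^*),v\rangle|\le C\lambda\sqrt s\,(1+\lambda\sqrt k).
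$$

The first bound is (9). The second uses the Lipschitz continuity of $\ell'$, the Cauchy–Schwarz inequality and Lemma 3(ii). Since $\|\hat v_H\|\ge\lambda\sqrt k/2$,

$$
\sqrt k/2\le(\sqrt s+\sqrt k)/8+C\sqrt s+C\lambda\sqrt s\sqrt k .
$$

When $C\lambda\sqrt s\le1/8$, this gives the third claim. ∎

The iterates need not be sparse, and single entries of $V$ may equal $\pm\lambda$ outside $H$. The next lemma therefore uses only the column means of $V$.

**Lemma 5.** *For all $B\in\mathbb R^{m\times p}$ and $V\in\mathcal V$, with $r=\|B-\hat B\|/\sqrt m$,*

$$
\|B-\hat B\|^2\le\frac{C\kappa}\nu\|B\|_\Lambda^2+C(1+r)\Gamma_V(B).\tag{11}
$$

*Proof.* Let $\bar\beta_j$ and $w_j^2$ be the mean and variance of the $m$ entries in column $j$ of $B$. Put $w^2=\sum_jw_j^2$, so that $mw^2\le\|B\|^2_\Lambda/\nu$.

Let $C_3\ge68$ be a large constant. If $r^2\le C_3\kappa w^2$, then (11) holds. Assume the opposite. Since $r^2\le(1+r)\phi(r)$, it suffices to prove $\Gamma_V(B)\ge cm\phi(r)$.

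Define $a\in\mathbb R^p$ by $a_j=\bar\beta_j$ for $j\in H$ and $a_j=\mathcal M_{4w_j}(\bar\beta_j)$ for $j\notin H$. Then

$$
\frac1m\sum_l\|\beta^{(l)}-a\|^2\le17w^2,\qquad r_a:=\|a-\hat\beta\|\ge r-\sqrt{17}\,w\ge r/2.\tag{12}
$$

Each map $x\mapsto\lambda|x|-V_{lj}x$ is nonnegative and $2\lambda$-Lipschitz. For $j\notin H$, it follows that

$$
\frac1m\sum_l(\lambda|B_{lj}|-V_{lj}B_{lj})\ge\big(\lambda|\bar\beta_j|-\hat v_j\bar\beta_j-2\lambda w_j\big)_+\ge\frac\lambda2|a_j| .
$$

If $\lambda\|a_{H^c}\|_1\ge r_a/2$, we obtain $\Gamma_V(B)\ge mr/8$, which is enough.

Otherwise, since $\hat\beta$ is supported on $H$ and $|H|\le Cs$,

$$
\lambda\|a-\hat\beta\|_1\le r_a/2+\lambda\sqrt{|H|}\,r_a\le r_a .
$$

By Lemma 3(iii), a fraction at least $3c_1$ of the pairs have $|\xi|\le\delta_0/4$ and $|z^\top(a-\hat\beta)|\ge c_2r_a$. We discard two sets of pairs, using Markov's inequality for each.

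- By Lemma 4, the pairs with $|z^\top(\hat\beta-\beta^*)|>\delta_0/4$ form a fraction at most $C\lambda^2s\le c_1$.
- Let $l$ be the node that holds the pair. By (3) and (12), the pairs with $|z^\top(\beta^{(l)}-a)|>c_2r_a/2$ form a fraction at most $68\kappa w^2/(c_2r_a)^2\le272/(c_2^2C_3)\le c_1$.

A fraction at least $c_1$ remains. For each remaining pair, the residual at $\hat\beta$ is at most $\delta_0/2$ in absolute value, and $|z^\top(\beta^{(l)}-\hat\beta)|\ge c_2r/4$. By (10), $D_F(B,\hat B)\ge cm\phi(r)$. ∎

### A.4 Proof of Theorem 2 and Remark 2

If $\beta'$ is another minimizer, then $B=\mathbf 1\beta'^\top$ has $\Gamma_V(B)=0$ and $\|B\|_\Lambda=0$. Lemma 5 gives $\beta'=\hat\beta$. Lemma 4 gives the first term of (4).

By (3) and $|\ell'|\le1$, we have $\|\nabla f^{(l)}\|^2\le\kappa$. For $V=\mathbf 1\hat v^\top$, the rows of $-P^V$ are the centered local gradients at $\hat\beta$, so $\|P^V\|^2\le m\kappa$. For every $\tau$, therefore,

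$$
\frac{\Phi_0}{qm}\le\|\hat\beta\|^2+\frac\kappa{q\tau\nu}.\tag{13}
$$

Now let $\tau=L/d$, so that $q=6L\asymp\kappa$ and $q/(\tau\nu)=6t_{\rm rel}$. The sequence $\Phi_t$ is nonincreasing by (8). Hence

$$
\frac{\|B_t-\hat B\|^2}m\le\frac{2\Phi_t}{qm}\le\frac{2\Phi_0}{qm}\le C(b^2+t_{\rm rel}).\tag{14}
$$

Apply Lemma 5 to $B_{t+1}$, with the $V$ used in (8). By (14), $1+r\le C(b+t_{\rm rel})$. Thus

$$
\|B_{t+1}-\hat B\|_Q^2\le C\Big\{\frac{q\kappa}{\tau\nu}+q(b+t_{\rm rel})\Big\}\mathcal D_t\le C\kappa(b+t_{\rm rel})\mathcal D_t.\tag{15}
$$

(a) Combining (15), (6) and (8),

$$
\Phi_{t+1}\le C\{\kappa(b+t_{\rm rel})+t_{\rm com}\}(\Phi_t-\Phi_{t+1}).
$$

So $\Phi_T\le\gamma^{2T}\Phi_0$ for a suitable $c$. Since $\max_l\|\beta_T^{(l)}-\hat\beta\|^2\le2\Phi_T/q$, (14) gives the second term of (4).

(b) Using (7) in place of (6), together with $|H|\le Cs$,

$$
\Phi_{t+1}\le A'(\Phi_t-\Phi_{t+1})+\eta',\qquad A'=C\kappa(b+t_{\rm rel}),\qquad\eta'=Cm\lambda^2s\,t_{\rm rel}/\kappa .
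$$

This is equivalent to $\Phi_{t+1}-\eta'\le\frac{A'}{1+A'}(\Phi_t-\eta')$. Hence $\Phi_T\le\gamma_1^{2T}\Phi_0+\eta'$. Divide by $qm/2$ and use (14), Lemma 4 and the triangle inequality. ∎

For Remark 2, suppose $\beta^*\ne0$ and let $v=\beta^*/\|\beta^*\|$. Let $\tilde\beta_t$ be the mean of the rows of $B_t$. Averaging the rows of (5) and using Lemma 3(ii) gives

$$
q|\langle\tilde\beta_{t+1}-\tilde\beta_t,v\rangle|\le\mathbb P_N|z^\top v|+\lambda\sqrt s\le C .
$$

Therefore $\|\tilde\beta_T-\beta^*\|\ge\|\beta^*\|-CT/\kappa$. The remark follows from Jensen's inequality. ∎

### A.5 Proof of Theorem 3

With $h=1$, the tuning gives $q\asymp\tau d\asymp A_*$ and $\kappa t_{\rm rel}\le\kappa t_*\le A_*^2$. Let $\Psi_k$ be the value of $\Phi$ after $k$ epochs. By (13), $\Psi_0\le CmA_*b^2$.

Consider the epoch that starts at the value $\Psi_k$. Number its iterates $0,\dots,J$, and let $V$ attain the minimum in $\Psi_k$. Let $(\bar B,\bar P)$ be the average of iterates $1,\dots,J$. Lemma 1 gives

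$$
\Phi_t^V\le\Psi_k\quad(0\le t\le J),\qquad\sum_{t<J}\mathcal D_t\le\Psi_k .
$$

By convexity, $\Psi_{k+1}\le\Psi_k$. In particular, $\|\bar B-\hat B\|/\sqrt m\le Cb$ in every epoch.

Convexity of $\Gamma_V$ and the identity $\tau\Lambda\bar B=(P_J-P_0)/J$ give

$$
\Gamma_V(\bar B)\le\frac{\Psi_k}{2J},\qquad\tau\|\bar B\|_\Lambda^2=\frac{\|P_J-P_0\|^2_{\Lambda^+}}{\tau J^2}\le\frac{4\Psi_k}{J^2}.
$$

Since $\kappa/(\tau\nu)=\kappa t_{\rm rel}/(\tau d)\le CA_*$, Lemma 5 yields

$$
\|\bar B-\hat B\|^2\le C\Big(\frac{A_*}{J^2}+\frac bJ\Big)\Psi_k\le\frac{\Psi_k}{4q}\tag{16}
$$

when $C_2$ is large.

Next average (5) over the epoch. The averaged subgradient still has entries in $[-\lambda,\lambda]$. So Lemma 2 applies to $\bar P$ with

$$
\bar E=\frac{Q(B_J-B_0)}J+\frac1J\sum_{t<J}G_t,\qquad\|\bar E\|^2\le\Big(\frac{8q}{J^2}+\frac{2L}J\Big)\Psi_k .
$$

Using $t_*\le\kappa t_*\le A_*^2$, we obtain for large $C_2$

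$$
\frac{25t_*}{\tau d}\|\bar E\|^2\le C\Big(\frac{A_*^2}{J^2}+\frac{A_*}J\Big)\Psi_k\le\frac{\Psi_k}4.\tag{17}
$$

(a) If $t_*=t_{\rm com}$, then (6), (16) and (17) give $\Psi_{k+1}\le\Psi_k/2$. The claim follows from $\max_l\|\bar\beta_k^{(l)}-\hat\beta\|^2\le2\Psi_k/q$.

(b) If $t_*=t_{\rm rel}$, use (7) instead. This gives

$$
\Psi_{k+1}\le\frac{\Psi_k}2+\frac{8m\lambda^2|H|\,t_{\rm rel}}{\tau d}\le\frac{\Psi_k}2+CmA_*\lambda^2s .
$$

Therefore

$$
\frac1m\sum_l\|\bar\beta_k^{(l)}-\hat\beta\|^2\le\frac{2\Psi_k}{qm}\le C(2^{-k}b^2+\lambda^2s).
$$

Lemma 4 and the triangle inequality complete the proof. ∎
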